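\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\scalpr}[2]{\langle#1,#2\rangle}

\title{A short proof of the second-order optimality conditions for weak efficiency in quasiconvex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivanov obtained second-order necessary conditions and sufficient ones for a weak Pareto minimum when the objectives are second-order pseudoconvex and the constraints are quasiconvex. We give a short self-contained proof of his theorem. Given a critical direction, we set aside the functions which descend along it, and show that the gradients of the other ones are positively dependent. The second-order inequality then holds term by term, and the claim about the second-order Mangasarian-Fromovitz constraint qualification follows at once. The proof uses only line segments and Gordan's theorem. It requires neither continuous gradients nor finite second-order derivatives. Two examples mark the limits of the result.
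\end{abstract}

\section{Introduction}
\label{s1}

Generalized convexity is the usual tool for proving that optimality conditions are sufficient. Second-order necessary conditions, on the other hand, are normally obtained without it, by variations along curves. The aim of this note is to show that, when generalized convexity is assumed anyway, it makes the necessity much easier too.

We study the vector problem

\bigskip
Minimize$\quad f(x)\quad$subject to$\quad g(x)\leqq 0$,\hfill (VP)

\bigskip
\noindent
in which $X\subset\R^s$ is open and convex, $f:X\to\R^n$ and $g:X\to\R^m$. Our subject is the main theorem of Ivanov's paper \cite[Theorem 1]{iv}. It treats second-order pseudoconvex objectives and quasiconvex constraints, and it makes three claims: a necessary condition of Fritz John type, a refinement under the second-order Mangasarian-Fromovitz constraint qualification (in short, SOMFCQ), and a sufficient condition for a weak global minimum.

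The necessity is derived in \cite{iv} from three earlier results. The objectives are semistrictly quasiconvex by a theorem of Ginchev and Ivanov \cite{gi07}. A theorem of Luc and Schaible \cite{ls} then reduces (VP) to a scalar problem, to which the second-order multiplier rule from \cite{gi08} is applied. A further argument by contradiction deals with SOMFCQ.

The most direct earlier route known to us is the vector multiplier rule of Ivanov \cite[Theorems 1 and 2]{ivvec}, which avoids the scalarization; see also \cite{ivcq}. There the data are expanded along the parabolas $\bar x+td+t^2z/2$ by means of the mean-value theorem and the continuity of the gradients. Linear programming duality is then applied to a system whose coefficients include the second-order derivatives. These derivatives have to be finite, whereas the definition in \cite{iv} admits the values $\pm\infty$.

Our proof needs no scalarization, no parabolas and no mean-value theorem. Only the signs of the second-order derivatives enter it. The one new step is the observation that, for every critical direction, the first-order Fritz John condition is already satisfied by the functions which do not descend along this direction. It settles the first two claims together.

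The other ingredients are known. Obtaining Fritz John multipliers from Gordan's theorem \cite{gor} is classical; see \cite{man}. Tilting a direction by a small multiple of a direction of strict descent is a familiar device in the study of constraint qualifications; compare \cite{ae,ahu}. Sorting the active constraints by their behaviour along a direction is in the spirit of Ben-Israel, Ben-Tal and Zlobec \cite{bbz}. Our proof of the sufficiency is a condensed form of the one in \cite{iv}, which extends \cite[Theorem 1]{gi08}; see also Tuyen, Yao, Wen and Xiao \cite[Theorem 3.1]{tywx}.

Section \ref{s2} fixes the terminology. Section \ref{s3} contains the theorem, its proof and the examples.

\section{Preliminaries}
\label{s2}

The relations $<$ and $\leqq$ between vectors are understood componentwise. We write $S=\{x\in X\mid g(x)\leqq 0\}$, fix a point $\bar x\in S$, and put $A(\bar x)=\{j\mid g_j(\bar x)=0\}$. The constraints with indexes in $A(\bar x)$ are called active. The point $\bar x$ is a weak global Pareto minimizer, iff no $x\in S$ satisfies $f(x)<f(\bar x)$. It is a weak local one, iff there is no such $x$ in some neighborhood of $\bar x$. A direction $d\in\R^s$ is critical, iff
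\[
\scalpr{\nabla f_i(\bar x)}{d}\leqq 0,\quad i=1,\dots,n,\qquad
\scalpr{\nabla g_j(\bar x)}{d}\leqq 0,\quad j\in A(\bar x).
\]

Let $h:X\to\R$ be differentiable at $\bar x$. Its second-order directional derivative is
\[
h''(\bar x,d)=\lim_{t\to+0}2t^{-2}\,[h(\bar x+td)-h(\bar x)-t\scalpr{\nabla h(\bar x)}{d}],
\]
whenever this limit exists in $[-\infty,+\infty]$. As in \cite{iv}, we agree that $0\cdot(\pm\infty)=0$.

\begin{definition}\label{df1}
We say that $h$ descends along $d$, iff either $\scalpr{\nabla h(\bar x)}{d}<0$, or $\scalpr{\nabla h(\bar x)}{d}=0$ and $h''(\bar x,d)$ exists and is negative.
\end{definition}

A quotient with a negative limit is eventually negative. Hence, if $h$ descends along $d$, then
\begin{equation}\label{desc}
h(\bar x+td)<h(\bar x)\quad\text{for all sufficiently small } t>0.
\end{equation}

In this language, the three notions which occur in the theorem read as follows.

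\begin{definition}\label{df2}
The function $h$ is quasiconvex at $\bar x$ {\rm\cite{man}}, iff $y\in X$ and $h(y)\leqq h(\bar x)$ imply $h(\bar x+t(y-\bar x))\leqq h(\bar x)$ for all $t\in[0,1]$.

It is second-order pseudoconvex at $\bar x$ {\rm\cite{gi07}}, iff it descends along $y-\bar x$ whenever $y\in X$ and $h(y)<h(\bar x)$.

A direction $d$ satisfies SOMFCQ {\rm\cite{iv}}, iff every active constraint descends along $d$. SOMFCQ holds, iff there is such a direction.
\end{definition}

Our only auxiliary result is Gordan's theorem. We include its standard proof.

\begin{lemma}[\cite{gor}]\label{gordan}
Let $a_k$, $k\in B$, be a finite family of vectors in $\R^s$. If no $u\in\R^s$ satisfies $\scalpr{a_k}{u}<0$ for all $k\in B$, then $\sum_{k\in B}\alpha_ka_k=0$ for some numbers $\alpha_k\geqq 0$ with sum $1$.
\end{lemma}

\begin{proof}
The set $B$ is nonempty, since otherwise every $u$ would qualify. Let $p$ be the point of least norm in the convex hull of the $a_k$. Minimality on the segment $[p,a_k]$ gives $\scalpr{a_k-p}{p}\geqq 0$, that is, $\scalpr{a_k}{-p}\leqq-\Vert p\Vert^2$ for all $k\in B$. By the hypothesis, $p=0$.
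\end{proof}

\section{Second-order conditions for a weak Pareto minimum}
\label{s3}

By Lagrange multipliers we mean a pair $(\lambda,\mu)\in\R^n_+\times\R^m_+$, different from $(0,0)$, such that $\mu_jg_j(\bar x)=0$ for all $j$. The Lagrange function is then
\[
L=\sum_{i=1}^n\lambda_if_i+\sum_{j\in A(\bar x)}\mu_jg_j.
\]

\begin{theorem}\label{th1}
Let $\bar x\in S$. Assume that the objectives $f_i$ and the active constraints are continuous on $X$, are differentiable at $\bar x$, and have second-order directional derivatives at $\bar x$, finite or not, in all critical directions. Assume also that, at $\bar x$, the objectives are second-order pseudoconvex, the active constraints are quasiconvex, and the inactive constraints are continuous.

{\rm (a)} If $\bar x$ is a weak local Pareto minimizer, then every $d\in\R^s$ admits Lagrange multipliers such that
\begin{equation}\label{first}
\scalpr{\nabla L(\bar x)}{d}>0
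\end{equation}
when $d$ is not critical, and
\begin{equation}\label{second}
\nabla L(\bar x)=0,\quad
L''(\bar x,d)=\sum_{i=1}^n\lambda_if_i''(\bar x,d)+\sum_{j\in A(\bar x)}\mu_jg_j''(\bar x,d)\geqq 0
\end{equation}
when $d$ is critical. They can be chosen so that every function which descends along $d$ has multiplier zero.

{\rm (b)} If, in addition, $d$ satisfies SOMFCQ, then this choice has $\lambda\ne 0$.

{\rm (c)} Conversely, if every critical direction admits Lagrange multipliers which satisfy {\rm(\ref{second})} and $\lambda\ne 0$, then $\bar x$ is a weak global Pareto minimizer.
\end{theorem}

\begin{proof}
After translations, we may assume that $\bar x=0$ and $f(0)=0$. List the objectives and the active constraints together as $h_1,\dots,h_r$, so that $h_k(0)=0$ for all $k$. Put $a_k=\nabla h_k(0)$, and write $\alpha_k$ for the multiplier of $h_k$.

\medskip
(a) If $d$ is not critical, then $\scalpr{a_k}{d}>0$ for some $k$. Take $\alpha_k=1$ and all other multipliers equal to zero.

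Let $d$ be critical, and let $B$ be the set of those $k$ for which $h_k$ does not descend along $d$. Thus
\begin{equation}\label{B}
\scalpr{a_k}{d}=0,\quad h_k''(0,d)\geqq 0\qquad\text{for all } k\in B.
\end{equation}
Suppose that some $u$ satisfies $\scalpr{a_k}{u}<0$ for all $k\in B$. By (\ref{desc}), we can fix $t>0$ with $td\in X$ and $h_k(td)<0$ for all $k\notin B$. By continuity, we can then fix $\varepsilon>0$ so small that the point $y=td+\varepsilon u$ lies in $X$ and satisfies the same strict inequalities. In view of (\ref{B}), we have
\[
h_k(y)<0\quad\text{for } k\notin B,\qquad
\scalpr{a_k}{y}=\varepsilon\scalpr{a_k}{u}<0\quad\text{for } k\in B.
\]
Now let $\tau>0$ be sufficiently small. For $k\in B$, the second inequality gives $h_k(\tau y)<0$. For $k\notin B$, the first one gives $h_k(\tau y)<0$ if $h_k$ is an objective, by second-order pseudoconvexity and (\ref{desc}), and $h_k(\tau y)\leqq 0$ if $h_k$ is a constraint, by quasiconvexity. The inactive constraints remain negative at $\tau y$ by continuity. Hence $\tau y\in S$ and $f(\tau y)<0$ for all small $\tau>0$, contrary to weak local minimality.

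So there is no such $u$, and Lemma \ref{gordan} provides $\alpha_k\geqq 0$, $k\in B$, not all zero, with $\sum_{k\in B}\alpha_ka_k=0$. Set all other multipliers equal to zero. Then $\nabla L(0)=0$, and by (\ref{B}) every term of $L''(0,d)$ is non-negative.

\medskip
(b) All active constraints descend along $d$. Therefore $\mu=0$, and so $\lambda\ne 0$.

\medskip
(c) Suppose that $y\in S$ and $f(y)<0$. Every objective descends along $y$, and the active constraints are quasiconvex at $0$. Hence $h_k(ty)\leqq 0$ for all $k$ and all small $t>0$. It follows that $\scalpr{a_k}{y}\leqq 0$ for all $k$, so the direction $y$ is critical. Take its multipliers. Since $\sum_k\alpha_k\scalpr{a_k}{y}=0$, every $k$ with $\alpha_k>0$ has $\scalpr{a_k}{y}=0$, and consequently
\[
h_k''(0,y)=\lim_{t\to+0}2t^{-2}h_k(ty)\leqq 0.
\]
At least one of these $h_k$ is an objective, because $\lambda\ne 0$. It descends along $y$, so for it the inequality is strict. Thus $L''(0,y)<0$, contrary to (\ref{second}).
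\end{proof}

Theorem \ref{th1} contains all three claims of \cite[Theorem 1]{iv}. There the objectives and the active constraints are continuously differentiable, and generalized convexity is assumed on the whole of $X$. The claim under SOMFCQ in \cite{iv} is that some direction admits multipliers with $\lambda\ne 0$ for which the applicable one of (\ref{first}) and (\ref{second}) holds. Part (b) gives this for every direction which satisfies SOMFCQ. In the converse, the equalities $\mu_jg_j(\bar x)=0$ belong to the notion of Lagrange multipliers, just as in the proof in \cite{iv}.

Our first example shows that the use of quasiconvexity in part (a) cannot be avoided. Once infinite derivatives are admitted, condition (\ref{second}) is not necessary in general problems with continuously differentiable data.

\begin{example}\label{ex1}
Let $X=\R^2$, $\bar x=(0,0)$ and
\[
f(x)=x_2+|x_1|^{3/2},\qquad g(x)=|x_2|^{4/3}-x_1^2.
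\]
Both functions are continuously differentiable, and $f$ is convex, hence second-order pseudoconvex. The feasible points satisfy $|x_2|\leqq|x_1|^{3/2}$, so $\bar x$ is a global minimizer. The second-order derivatives exist in all directions:
\[
f''(\bar x,d)=\begin{cases}+\infty,& d_1\ne 0,\\ 0,& d_1=0,\end{cases}
\qquad
g''(\bar x,d)=\begin{cases}+\infty,& d_2\ne 0,\\ -2d_1^2,& d_2=0.\end{cases}
\]
The only hypothesis which fails is the quasiconvexity of $g$: we have $g(1,1)=0$, but $g(t,t)>0$ for $0<t<1$. Since $\nabla f(\bar x)=(0,1)$ and $\nabla g(\bar x)=(0,0)$, the equation $\nabla L(\bar x)=0$ forces $\lambda=0$ and $\mu>0$. For the critical direction $d=(1,0)$ we get $L''(\bar x,d)=-2\mu<0$.
\end{example}

The second example shows that the conclusion $\lambda\ne 0$ in part (b) does not extend to the other directions.

\begin{example}\label{ex2}
Let $X=\R$, $f(x)=-x$, $g(x)=x|x|$ and $\bar x=0$. The hypotheses of Theorem \ref{th1} hold, and $\bar x$ is a global minimizer. The direction $d=-1$ satisfies SOMFCQ, because $\nabla g(0)=0$ and $g''(0,-1)=-2$. However, $\nabla L(0)=-\lambda$. Hence {\rm(\ref{second})} forces $\lambda=0$ for every critical direction, that is, for every $d\geqq 0$.
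\end{example}

\end{document}
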